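\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\phi}{\varphi}
\newcommand{\Kh}{\mathit{Kh}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ELKh}{\mathsf{ELKh}}
\newcommand{\sub}{\mathit{sub}^+(\phi_0)}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\nxt}{\mathit{next}}

\title{Tableau Games for Strategically Knowing How\\ with Temporal Goals and Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-agent logic of strategically \emph{knowing how}, the goal of a strategy is a formula that must be known when the execution stops. Li (2023) proved that satisfiability in this logic is PSPACE-complete. This paper proves the same bound for a strictly more expressive logic, in which a goal is a set of finite or infinite executions given by a deterministic parity automaton. The automaton may test nested formulas, and it may consume and recharge one resource of finite capacity, with all numbers in binary. This covers intermediate constraints, deadlines, budgets, maintenance and recurrence. With two such resources the problem becomes EXPTIME-complete, even for one agent. For the original logic the procedure needs only quadratic space, and a smaller exponent would improve Savitch's theorem.
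\end{abstract}

\section{Introduction}

Epistemic logic \cite{Hintikka} describes what agents know to be the case. Agents who act also know how to bring things about. Following Wang \cite{Wang}, several logics express this by a separate modality, which asserts that some plan is known to work. They differ mainly in what counts as a plan.

In \cite{Wang} a plan is a sequence of actions, and there is no \emph{knowing that} operator. Satisfiability in that logic was recently shown to be NP-complete \cite{Areces}. Naumov and Tao \cite{NT} studied one-step joint actions of coalitions. Liu and Wang \cite{LiuWang} axiomatized \emph{knowing how} for multi-step strategies of groups, and the complexity of model checking for their logic was determined in \cite{WdH}.

This paper concerns the logic of strategically \emph{knowing how} of Fervari, Herzig, Li and Wang \cite{FHLW}, in which the agent chooses each action according to what she currently knows (see \cite{LW21} for its relation to other notions of plan). Building on a tableau for one-action plans \cite{Li21}, Li \cite{Li23} proved that its multi-agent version $\ELKh$ is PSPACE-complete. The proof searches a tableau whose height is bounded by the sixth power of the number of relevant subformulas.

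A goal in $\ELKh$ says only where an execution must end. One cannot require that a condition is kept on the way, that a deadline is met, or that a task is repeated forever without emptying a battery. For linear plans, intermediate constraints were introduced in \cite{LW17}, and model checking with regular constraints and budgets was studied in \cite{DF}. For strategies one might expect temporal goals to be expensive, since satisfiability in alternating-time temporal logic is EXPTIME-complete without any counters \cite{WLWW}.

We show that they fit within polynomial space. Let $\ELKh[m]$ be the logic whose goals are given by deterministic parity automata with at most $m$ resources, each of finite capacity, with numbers in binary. Already $\ELKh[0]$ is a proper extension of $\ELKh$. We prove that satisfiability is complete for the following classes.
\begin{center}
\begin{tabular}{l|ccc}
 & $\ELKh[0]$ & $\ELKh[1]$ & $\ELKh[m]$, $m\ge2$\\ \hline
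one agent & NP & PSPACE & EXPTIME\\
two or more agents & PSPACE & PSPACE & EXPTIME
\end{tabular}
\end{center}
The main result is the upper bound in the middle column. For $\ELKh$ itself, the same procedure runs in deterministic space $O(n^2)$, and lowering the exponent would improve Savitch's theorem.

Several ingredients are taken from earlier work. As in \cite{Li23}, an outcome of an action has to serve only one true and one false $\Kh$-formula. The same phenomenon underlies the NP bounds for monotone modal logic \cite{Vardi} and for its alternation-free fixpoint extension \cite{HS}, and a set of pairs is also guessed in \cite{Areces}. Grammars and automata as temporal connectives go back to \cite{Wolper}. Our resources are the energy levels with a weak upper bound of \cite{BFLMS}; energy and parity conditions were combined in \cite{CD}.

Two obstacles remain. First, the models built in \cite{Li23} reach every goal by at most one action, which is no longer possible. Second, a true and a false formula together carry two resource levels, and even a monotone set of pairs of levels can need exponentially many bits. We therefore use a game in which one player announces, in a single move, the whole execution on which the two formulas meet. His opponent can leave it only by replacing one of the two formulas with one whose automaton has just started. Each position then contains only one arbitrary resource level, and the two parity conditions merge into one.

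Section 2 defines the logic. Section 3 introduces the game and proves its soundness. Section 4 proves completeness and the complexity bounds, and Section 5 concludes.

\section{The logic of knowing how with temporal goals}

Fix a countably infinite set $\mathbf P$ of propositional letters and a nonempty set $\mathbf I$ of agents.

\begin{definition}[Goal automata]
A \emph{goal automaton} with $k$ tests and $m\ge0$ resources is a tuple $\A=(Q,q_0,F,\Omega,b,\Delta)$. Here $Q$ is a finite set of states, $q_0\in Q$, $F\subseteq Q$, the map $\Omega:Q\to\{0,\dots,2|Q|\}$ assigns priorities, and $b\in\mathbb N^m$ is the \emph{capacity}. Finally, $\Delta$ is a finite list of \emph{rules} $(q,\beta,w,q')$, where $q,q'\in Q$, the \emph{guard} $\beta$ is a Boolean formula in $k$ variables, and $w\in\mathbb Z^m$ is the \emph{weight}.
\end{definition}

A \emph{configuration} is either a pair $(q,r)$ with a \emph{level} $0\le r\le b$, or the \emph{dead} configuration $\dagger$. Vector operations are componentwise. The initial configuration is $(q_0,b)$. Applying $(q,\beta,w,q')$ to $(q,r)$ gives $(q',\min(b,r+w))$ if $r+w\ge0$, and gives $\dagger$ otherwise.

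On a letter $\ell\in\{0,1\}^k$, the automaton applies the first rule for its current state whose guard is true of $\ell$. If there is no such rule it moves to $\dagger$, which it never leaves. Note that the choice of the rule does not depend on the level.

A configuration $(q,r)$ has priority $\Omega(q)$ and is \emph{final} if $q\in F$. The configuration $\dagger$ has priority $1$ and is not final. A finite word is accepted if it leads to a final configuration. An infinite word is accepted if the largest priority seen infinitely often is even.

\begin{definition}[Language]
The formulas of $\ELKh[m]$ are given by
\[
\phi::=\bot\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid K_i\phi\mid\Kh_i\A(\phi_1,\dots,\phi_k),
\]
where $p\in\mathbf P$, $i\in\mathbf I$, and $\A$ has $k$ tests and at most $m$ resources.
\end{definition}

We write $\hat K_i$ for $\neg K_i\neg$. The length of a formula is its length in bits, with the automata written out and with capacities and weights in binary. The models are those of \cite{Li23}.

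\begin{definition}[Models]
A model $M$ consists of a nonempty set $W$ of states, an equivalence relation $\sim_i$ on $W$ and a set $\mathbf A_i$ of actions for each agent $i$, a relation $R_a\subseteq W\times W$ for each action $a$, and a valuation $V:W\to2^{\mathbf P}$.
\end{definition}

The $\sim_i$-class $[s]^i$ of a state $s$ is called an \emph{$i$-class}. An action $a\in\mathbf A_i$ is \emph{executable} on an $i$-class $C$ if every state of $C$ has an $R_a$-successor. We write $C\xrightarrow{a}C'$ if some state of $C$ has an $R_a$-successor in the $i$-class $C'$.

\begin{definition}[Strategies and executions]
A \emph{strategy} for $i$ is a partial function $\sigma$ from nonempty finite sequences of $i$-classes to $\mathbf A_i$ such that $\sigma(C_1\cdots C_j)$, when defined, is executable on $C_j$. An \emph{execution} of $\sigma$ is a finite or infinite sequence $C_1C_2\cdots$ in which $C_j\xrightarrow{\sigma(C_1\cdots C_j)}C_{j+1}$ for all consecutive members. It is \emph{complete} if it is infinite or $\sigma$ is undefined on it.
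\end{definition}

\begin{definition}[Semantics]
Letters and Boolean connectives are interpreted as usual, and $M,s\vDash K_i\psi$ iff $\psi$ holds throughout $[s]^i$. Let $\kappa=\Kh_i\A(\psi_1,\dots,\psi_k)$. The \emph{letter} $\ell_\kappa(C)$ of an $i$-class $C$ has $1$ in coordinate $h$ iff $\psi_h$ holds throughout $C$. Then $M,s\vDash\kappa$ iff there is a strategy for $i$ such that $\A$ accepts $\ell_\kappa(C_1)\ell_\kappa(C_2)\cdots$ for each of its complete executions $C_1C_2\cdots$ with $C_1=[s]^i$.
\end{definition}

In guards we write $[\psi]$ for the variable of the test $\psi$. It says that the agent knows $\psi$. Here are some goals.
\begin{itemize}
\item \emph{Achievement.} The automaton $\mathcal R$ has no resource and two states $0,1$ of priority $1$, of which only $1$ is final. From either state it moves to $1$ on $[\psi]$ and to $0$ otherwise. We abbreviate $\Kh_i\mathcal R(\psi)$ to $\Kh_i\psi$.
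\item \emph{Intermediate constraints.} Conjoining $[\chi]$ to the guards of $\mathcal R$ requires that $\chi$ is known all along the way.
\item \emph{Deadlines and budgets.} Giving $\mathcal R$ capacity $N+1$ and weights $-1$ allows at most $N$ actions. Weights that depend on tests express more general costs.
\item \emph{Maintenance and recurrence.} With $F=\emptyset$ the agent must act forever. Priority $2$ on state $1$ of $\mathcal R$ then requires that $\psi$ is known infinitely often. Negative and positive weights add a rechargeable battery.
\item \emph{One step.} We write $\Kh^1_i\psi$ when the automaton accepts exactly the two-letter words whose second letter satisfies $[\psi]$. It says that $i$ has an executable action after which she knows $\psi$.
\end{itemize}

We use two standard facts on parity games. In these games the first player wins an infinite play iff the largest priority, or \emph{colour}, seen infinitely often is even. A player who cannot move loses.

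\begin{fact}[\cite{EJ,Walukiewicz}]\label{parity}
\begin{enumerate}
\item[(a)] In a parity game with finitely many colours, on an arena of any size, every position is won by one of the players. Each player has a positional strategy that wins from all of his or her winning positions.
\item[(b)] Let $U$ be a finite set of positions and let $c$ be even. Suppose that in each round the first player chooses one of the sets $E\subseteq\{0,\dots,c\}\times U$ available at the current position, and the second player chooses from $E$ the colour of the round and the next position. Then the first player's winning region is
\[
\nu X_c\,\mu X_{c-1}\cdots\nu X_0.\ \Pre(X_0,\dots,X_c),
\]
where $\Pre(X_0,\dots,X_c)$ is the set of positions with an available $E$ such that $v\in X_e$ for all $(e,v)\in E$.
\end{enumerate}
\end{fact}

A \emph{thread} of agent $i$ is a pair $x=(\kappa,\gamma)$, where $\kappa=\Kh_i\A(\psi_1,\dots,\psi_k)$ and $\gamma$ is a configuration of $\A$. The words final, dead, state and level, and the priority $\Omega(x)$, refer to $\gamma$. We write $\iota_\kappa$ for the thread with the initial configuration, and $x\cdot C$ for the thread obtained from $x$ by reading $\ell_\kappa(C)$.

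The \emph{goal game} of $\kappa$ in $M$ has positions $(C,x)$, where $C$ is an $i$-class and $x$ is a thread of $\kappa$. The agent may stop, and she then wins iff $x$ is final. Otherwise she chooses $a\in\mathbf A_i$ executable on $C$, the environment chooses $C'$ with $C\xrightarrow{a}C'$, and the play continues at $(C',x\cdot C')$. Infinite plays are decided by the priorities of the threads, with the agent as first player. By the semantics,
\[
M,s\vDash\kappa\iff\text{the agent wins from }([s]^i,\ \iota_\kappa\cdot[s]^i).
\]

The logic $\ELKh$ of \cite{FHLW,Li23} has only the achievement operator $\Kh_i\psi$, and its strategies depend only on the current class.

\begin{proposition}
The formulas of $\ELKh$ have the same meaning here as in \cite{Li23}, and $\ELKh[0]$ is strictly more expressive than $\ELKh$.
\end{proposition}
\begin{proof}
The automaton $\mathcal R$ accepts exactly the finite executions whose last class satisfies $\psi$ throughout. Its configuration depends only on the last class read. By Fact~\ref{parity}(a), strategies that depend only on the current class therefore suffice.

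For strictness, take states $s,t,u$ with identity relations $\sim_j$, with $p$ true only at $u$, and with one action of $i$ whose relation is $\{(s,t),(t,u)\}$. Now add an action of $i$ with relation $\{(s,u)\}$. In both models $\Kh_i\psi$ says that $\psi$ holds at some reachable state, so they agree on $\ELKh$. They disagree on $\Kh_i^1p$ at $s$.
\end{proof}

\section{Tableau games}

Fix a formula $\phi_0$ of length $n$, with any number of resources. Let $\sub$ consist of the subformulas of $\phi_0$, together with $K_i\psi_1,\dots,K_i\psi_k$ for each subformula $\Kh_i\A(\psi_1,\dots,\psi_k)$. It has $O(n)$ members. Let $\dep(\theta)$ be the nesting depth of $K$ and $\Kh$ in $\theta$, and put $d=\dep(\phi_0)$. From now on, all threads belong to formulas in $\sub$.

\subsection{The game}

A \emph{type} is a set $T\subseteq\sub$ that omits $\bot$, respects the truth tables of $\neg$ and $\wedge$, and contains $\psi$ whenever it contains $K_i\psi$. We write $T\equiv_iT'$ if $T$ and $T'$ contain the same $K_i$-formulas and the same $\Kh_i$-formulas. For a thread $x$ of $\Kh_i\A(\psi_1,\dots,\psi_k)$, the thread $x\cdot T$ is obtained by reading the letter that has $1$ in coordinate $h$ iff $K_i\psi_h\in T$.

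A thread is \emph{fresh} if it is dead, or results from the initial configuration by applying one rule for $q_0$, whatever its guard. There are only $O(n)$ fresh threads. A type starts the following fresh threads, where $\kappa$ ranges over the $\Kh_i$-formulas in $\sub$:
\begin{align*}
P_i(T)&=\{\iota_\kappa\cdot T\mid\kappa\in T\text{ and }\iota_\kappa\cdot T\text{ is not final}\},\\
N_i(T)&=\{\iota_\kappa\cdot T\mid\kappa\notin T\}\cup\{\text{the dead threads of agent }i\}.
\end{align*}
The threads in $P_i(T)$ must be won by acting, and those in $N_i(T)$ must be lost. Both sets depend only on the $\equiv_i$-class of $T$.

A \emph{pair} $(x,y)$ consists of two non-final threads of the same agent. It asks for a class from which $x$ can be won and $y$ cannot. Let $Z$ be a set of pairs of fresh threads. A type $T$ is \emph{$Z$-coherent} if, for every $i$, no member of $N_i(T)$ is final and $P_i(T)\times N_i(T)\subseteq Z$.

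The epistemic part of a model is supplied by trees in the style of \cite{HM}.

\begin{definition}[Blocks]
A \emph{$Z$-block} is a finite tree whose edges are labelled by agents and whose nodes $u$ carry $Z$-coherent types $T(u)$. The \emph{height} of a node is $d$ minus its distance from the root. Nodes of height $0$ have no children. A node $u$ of positive height has one child $u'$ for each $K_i\psi\in\sub\setminus T(u)$ such that $u$ is not entered by an $i$-edge, and no other children. The edge to this child is labelled $i$, and $T(u')\equiv_iT(u)$ and $\psi\notin T(u')$.

A type is \emph{$Z$-supported} if it is the type of the root of some $Z$-block.
\end{definition}

\begin{definition}[Duels]
A \emph{duel} for a pair $(x,y)$ of agent $i$ is a nonempty finite or infinite sequence $T_1,T_2,\dots$ of $Z$-supported types such that the threads
\[
x_0=x,\quad y_0=y,\qquad x_j=x_{j-1}\cdot T_j,\quad y_j=y_{j-1}\cdot T_j
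\]
satisfy the following conditions.
\begin{itemize}
\item[(D1)] No $y_j$ is final.
\item[(D2)] The thread $x_j$ is final iff $j$ is the last index.
\item[(D3)] If the sequence is infinite, then $\limsup_j\Omega(x_j)$ is even and $\limsup_j\Omega(y_j)$ is odd.
\end{itemize}
The \emph{exits} of the duel at an index $j\ge1$ are the triples
\begin{align*}
&(x_j,g,+)\quad\text{for }g\in N_i(T_j),\text{ provided that $x_j$ is not final},\\
&(f,y_j,-)\quad\text{for }f\in P_i(T_j),\text{ provided that $y_j$ is not dead}.
\end{align*}
\end{definition}

Let $c$ be the least even number greater than $1$ and than all priorities in $\phi_0$.

\begin{definition}[Tableau game]
The \emph{positions} of the game $\G(Z)$ are the triples $(x,y,+)$ with $y$ fresh and the triples $(x,y,-)$ with $x$ fresh, where $(x,y)$ is a pair. The third component is the \emph{sign}. The first player, Builder, chooses a duel for $(x,y)$. The second player, Spoiler, chooses an index $j$ and an exit at $j$, which is the next position. The colour of the round is
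\[
\begin{cases}
\max\{\Omega(x_1),\dots,\Omega(x_j)\}&\text{if both positions have sign }+,\\
1+\max\{\Omega(y_1),\dots,\Omega(y_j)\}&\text{if both positions have sign }-,\\
c&\text{if the sign changes.}
\end{cases}
\]
The set $Z$ is \emph{open} if some $Z$-supported type contains $\phi_0$ and Builder wins $\G(Z)$ from $(f,g,+)$ for every $(f,g)\in Z$.
\end{definition}

A duel matters only through its set of coloured exits, so $\G(Z)$ has the form of Fact~\ref{parity}(b).

\subsection{Soundness}

Let $M$ be a model. By Fact~\ref{parity}(a), fix positional strategies $\alpha$ for the agent and $\varepsilon$ for the environment in the goal games, each winning on its whole winning region. Say that a class $C$ \emph{realizes} $(x,y)$ if the agent wins from $(C,x\cdot C)$ and loses from $(C,y\cdot C)$.

\begin{lemma}\label{next}
Let $x,y$ be threads of the same agent. Suppose that she wins from $(C,x)$, that $x$ is not final, and that she loses from $(C,y)$. Then $y$ is not final, and there is a class $\nxt(C,x,y)$ that realizes $(x,y)$. The step from $C$ to this class follows $\alpha$ in the game of $x$ and follows $\varepsilon$ in the game of $y$.
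\end{lemma}
\begin{proof}
If $y$ were final, the agent would win from $(C,y)$ by stopping. Since $x$ is not final, $\alpha$ prescribes an action $a$ at $(C,x)$. This action is also a legal move at $(C,y)$. Let $\nxt(C,x,y)$ be the answer of $\varepsilon$ to it. A winning strategy never leaves its winning region, so this class realizes $(x,y)$.
\end{proof}

\begin{theorem}[Soundness]\label{sound}
If $\phi_0$ is satisfiable, then some set $Z$ is open.
\end{theorem}
\begin{proof}
Let $\phi_0$ be true somewhere in $M$, and let $Z$ be the set of pairs of fresh threads realized in $M$. Write $T_s$ for the type of formulas true at $s$. For a thread $x$ of agent $i$ we have $x\cdot T_s=x\cdot[s]^i$.

The agent wins from $([s]^i,f)$ for $f\in P_i(T_s)$ and loses from $([s]^i,g)$ for $g\in N_i(T_s)$. Hence no such $g$ is final, and $(f,g)\in Z$ by Lemma~\ref{next}. So every $T_s$ is $Z$-coherent. If $K_i\psi\in\sub\setminus T_s$, then some $t\sim_is$ has $\psi\notin T_t$, and $T_t\equiv_iT_s$. Unfolding these witnesses to depth $d$ shows that every $T_s$ is $Z$-supported.

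We describe a strategy for Builder. At a position with pair $(x,y)$, he remembers a class $C_1$ that realizes the pair. For a starting position $(f,g,+)$ with $(f,g)\in Z$ such a class exists. He puts $x_j=x_{j-1}\cdot C_j$ and $y_j=y_{j-1}\cdot C_j$, and continues with $C_{j+1}=\nxt(C_j,x_j,y_j)$ as long as $x_j$ is not final. He takes for $T_j$ the type of any state of $C_j$.

By Lemma~\ref{next}, the agent wins from each $(C_j,x_j)$ and loses from each $(C_j,y_j)$. This gives (D1), and (D2) holds by construction. The sequence $(C_j,x_j)$ follows $\alpha$ and the sequence $(C_j,y_j)$ follows $\varepsilon$, which gives (D3). So Builder has a duel. If Spoiler exits to $(x_j,g,+)$, Builder remembers $\nxt(C_j,x_j,g)$. If Spoiler exits to $(f,y_j,-)$, he remembers $\nxt(C_j,f,y_j)$.

Consider an infinite play. If the sign changes infinitely often, Builder wins by the colour $c$. Suppose that the sign is eventually $+$. From then on, concatenate the segments $(C_1,x_1),\dots,(C_j,x_j)$ of the successive duels, each up to its exit. The result is a play of one goal game that follows $\alpha$ from a winning position. The colours of the rounds are the maxima of its priorities over consecutive finite segments, so their limit superior is even. If the sign is eventually $-$, the segments of second threads likewise form a play that follows $\varepsilon$. Its priorities have odd limit superior, so that of the colours is again even. Thus Builder wins.
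\end{proof}

\section{Completeness and complexity}

\subsection{Completeness}

Let $Z$ be open, and let $\Win$ be Builder's winning region in $\G(Z)$. Fix a positional strategy that wins from all of $\Win$. For $v\in\Win$, write $T^v_j$, $x^v_j$ and $y^v_j$ for the types and threads of the duel chosen at $v$. All exits of this duel lie in $\Win$.

\begin{definition}[Induced model]
The states of $M^Z$ are the nodes of the following disjoint $Z$-blocks: one whose root type contains $\phi_0$, and, for each $v\in\Win$ and each index $j\ge1$ of its duel, one with a root $\rho(v,j)$ of type $T^v_j$. The relation $\sim_i$ is the equivalence generated by the $i$-edges, and $V(u)=T(u)\cap\mathbf P$. If $v$ is a position of agent $i$, let $C(v,j)$ be the $i$-class of $\rho(v,j)$.

The types in an $i$-class $C$ are $\equiv_i$-equivalent, so $P_i(C)$ and $N_i(C)$ are well defined. For each $i$-class $C$, agent $i$ has the following actions. Each leads from every state of $C$ to all of its listed targets, and has no other transitions.
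\begin{itemize}
\item For $f\in P_i(C)$, an action $a(i,C,f)$ with targets $\rho((f,g,+),1)$ for $g\in N_i(C)$. If $C=C(v,j)$ for a position $v$ of agent $i$ and $y^v_j$ is not dead, it has the further target $\rho((f,y^v_j,-),1)$.
\item If $C=C(v,j)$ for a position $v$ of agent $i$ and $x^v_j$ is not final, an action $a(v,j)$ with targets $\rho(v,j+1)$ and $\rho((x^v_j,g,+),1)$ for $g\in N_i(C)$.
\end{itemize}
\end{definition}

All these targets exist. Indeed, $(f,g)\in Z$ by coherence, the index $j+1$ exists by (D2), and the other positions are exits. Every action has a target, because $N_i(C)$ contains a dead thread whenever $P_i(C)$ is nonempty. So the actions of $i$ executable on $C$ are exactly those listed for $C$.

\begin{lemma}[Truth lemma]
Let $\theta\in\sub$, and let $u$ have height at least $\dep(\theta)$. Then $M^Z,u\vDash\theta$ iff $\theta\in T(u)$.
\end{lemma}
\begin{proof}
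We use induction on $\theta$, treating the formulas $K_i\psi_h$ before $\Kh_i\A(\psi_1,\dots,\psi_k)$. The atomic and Boolean cases follow from the definition of a type.

Let $\theta=K_i\psi$. The class $[u]^i$ consists of a node $u_0$ that is not entered by an $i$-edge, together with its $i$-children. All its members have height at least $\dep(\psi)$, and $u_0$ has positive height. If $\theta\in T(u)$, then every type in the class contains $\theta$ and hence $\psi$. Otherwise $\theta\notin T(u_0)$, and the type of some $i$-child of $u_0$ omits $\psi$. In both cases the induction hypothesis gives the claim.

Let $\theta=\kappa=\Kh_i\A(\psi_1,\dots,\psi_k)$ and $C=[u]^i$. The induction hypothesis for the $K_i\psi_h$ applies at $u$, and also at all roots, since they have height $d$. So $x\cdot C=x\cdot T(u)$ and $x\cdot C(v,j)=x\cdot T^v_j$ for all threads $x$ of $\kappa$ and positions $v$ of agent $i$.

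\emph{Suppose that $\kappa\in T(u)$}, and let $f=\iota_\kappa\cdot C$. If $f$ is final, the agent stops and wins. Otherwise she plays $a(i,C,f)$. Afterwards, at a class $C(v,j)$, she stops if $x^v_j$ is final and plays $a(v,j)$ otherwise. By the lists of targets, every position of the goal game after the first has the form $(C(v,j),x^v_j)$. So she wins every finite play.

If an infinite play eventually moves only from $C(v,j)$ to $C(v,j+1)$, she wins it by (D3). Otherwise it takes infinitely many exits of sign $+$. The successive positions $v$ then form a play of $\G(Z)$ that follows Builder's strategy, and all but possibly the first have sign $+$. From the second round on, the colours are the maxima of the priorities of her thread over consecutive finite segments. Since Builder wins, these priorities have even limit superior. Hence $M^Z,u\vDash\kappa$.

\emph{Suppose that $\kappa\notin T(u)$}, and let $g=\iota_\kappa\cdot C\in N_i(C)$. We give a winning strategy for the environment. By coherence $g$ is not final, so stopping at once loses. Every action available at $C$ has a target $\rho(v,1)$ such that the second thread of $v$ is $g$, and the environment chooses its class.

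From then on the environment keeps the play at positions $(C(v,j),y^v_j)$. It answers $a(v,j)$ by $C(v,j+1)$, and it answers $a(i,C(v,j),f)$ by $C((f,y^v_j,-),1)$. This is possible while the thread is not dead, and once the thread is dead every continuation is lost for the agent. Stopping loses by (D1).

An infinite play that eventually stays in one duel is lost for the agent by (D3). Any other infinite play on which the thread never dies takes infinitely many exits of sign $-$. It yields a play of $\G(Z)$ that follows Builder's strategy and has sign $-$ from the second position on. Its colours have even limit superior, so the priorities of the thread have odd limit superior. Hence $M^Z,u\nvDash\kappa$.
\end{proof}

Applying the lemma at the root whose type contains $\phi_0$ gives the converse of Theorem~\ref{sound}.

\begin{theorem}[Completeness]\label{complete}
If some set $Z$ is open, then $\phi_0$ is satisfiable.
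\end{theorem}

\subsection{Upper bounds}

The decision procedure enumerates the sets $Z$, each of which takes $O(n^2)$ bits. For each one it computes $\Win$ by the formula of Fact~\ref{parity}(b) and tests whether $Z$ is open. The fixpoints are evaluated by plain nested iteration, starting from the empty set or from the set of all positions. This keeps $O(c)$ sets of positions in memory. The procedure is correct by Theorems~\ref{sound} and~\ref{complete}. It remains to evaluate $\Pre$ and to store the sets.

\begin{lemma}\label{support}
Whether a type is $Z$-supported can be decided in space $O(n^2)$.
\end{lemma}
\begin{proof}
Check coherence. Then treat the required children one at a time, trying every type for each and recursing. The recursion has depth at most $d\le n$ and stores $O(n)$ bits per level.
\end{proof}

The \emph{duel graph} of a position $v$ with pair $(x,y)$ has vertices $(x',y',t)$, where $x'$ and $y'$ are threads of the same formulas as $x$ and $y$, and $0\le t\le c$. If $x'$ is not final, then each $Z$-supported type $T$ for which $y'\cdot T$ is not final labels an edge from $(x',y',t)$ to $(x'\cdot T,y'\cdot T,t')$. Here $t'=\max(t,\Omega(x'\cdot T))$ if $v$ has sign $+$, and $t'=\max(t,1+\Omega(y'\cdot T))$ otherwise.

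Duels for $(x,y)$ correspond to the paths from $(x,y,0)$ that either end with a final first thread, or are infinite and satisfy (D3). The exits at an index, and their colours, are determined by the corresponding labelled edge. Given $X_0,\dots,X_c$, delete every edge that has an exit of some colour $e$ outside $X_e$. Since the graph is finite, we obtain the following test.
\begin{itemize}
\item[($*$)] $v\in\Pre(X_0,\dots,X_c)$ iff, in the remaining graph, one can reach from $(x,y,0)$ either a vertex with a final first thread, or a nonempty closed walk on which the largest priority of the first thread is even and that of the second thread is odd.
\end{itemize}

Now let $\phi_0\in\ELKh[1]$. Write $x\preceq x'$ if $x=x'$, or if the two threads are not dead, have the same formula and state, and the level of $x$ is at most that of $x'$. Order the positions by
\[
(x,g,+)\le(x',g,+)\iff x\preceq x',\qquad (f,y,-)\le(f,y',-)\iff y'\preceq y.
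\]
No other positions are comparable. Since $f$ and $g$ are fresh, the positions split into $O(n^2)$ chains. An upward closed set of positions is therefore described by one threshold per chain, that is, by $O(n^3)$ bits.

\begin{lemma}\label{mono}
If $X_0,\dots,X_c$ are upward closed, then so is $\Pre(X_0,\dots,X_c)$.
\end{lemma}
\begin{proof}
Let $v\le v'$, and let $T_1,T_2,\dots$ be a duel witnessing $v\in\Pre(X_0,\dots,X_c)$. We show that the same sequence is a witness for $v'$. Recall that the rule applied depends only on the state and the letter, and note that $r\mapsto\min(b,r+w)$ is monotone.

Let $v=(x,g,+)$ and $v'=(x',g,+)$. By (D2) and (D3), no $x_j$ is dead. By induction, $x_j\preceq x'_j$ for all $j$. The states are thus the same in both runs, and the sequence is a duel for $v'$. Its exits of sign $-$ are unchanged. Each exit of sign $+$ is replaced by one that is at least as large and has the same colour.

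Let $v=(f,y,-)$ and $v'=(f,y',-)$. By induction, each $y'_j$ is dead or satisfies $y'_j\preceq y_j$. This gives (D1). It also gives (D3), because the priorities of the $y'_j$ are either those of the $y_j$ or eventually $1$. Condition (D2) and the exits of sign $+$ are unchanged. An exit $(f',y'_j,-)$ exists only if $y'_j$ is not dead. In that case the two runs have the same states up to $j$. So $(f',y_j,-)$ is an exit for $v$ with the same colour, and $(f',y_j,-)\le(f',y'_j,-)$.
\end{proof}

\begin{lemma}\label{upper}
Satisfiability is decidable
\begin{enumerate}
\item[(a)] in polynomial space for $\ELKh[1]$;
\item[(b)] in deterministic space $O(n^2)$ if the automata come from a fixed finite set;
\item[(c)] in exponential time for any number of resources;
\item[(d)] in nondeterministic polynomial time for $\ELKh[0]$ with one agent.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{mono}, every set that arises in the nested iteration is upward closed and can be stored by its thresholds. Vertices of duel graphs have $O(n)$ bits, and edges can be checked in polynomial space by Lemma~\ref{support}. The walks in ($*$) can be guessed edge by edge, remembering only the start of the closed walk and two maxima. So ($*$) is decidable in polynomial space by Savitch's theorem \cite{Savitch}. The thresholds of $\Pre(X_0,\dots,X_c)$ are found by running this test on each position in turn. Since $c=O(n)$, the whole procedure uses polynomial space.

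(b) Now $c$ is bounded and there are $O(n)$ threads, so a set of positions is a vector of $O(n^2)$ bits. Each duel graph has a bounded number of vertices. Its adjacency relation after the deletions is computed by enumerating the types and applying Lemma~\ref{support}.

(c) There are $2^{O(n)}$ positions, and duel graphs have size $2^{O(n)}$, so everything can be stored explicitly. The test ($*$) takes time polynomial in the size of the graph. The nested iteration evaluates $\Pre$ at most $(2^{O(n)})^{c+1}$ times for each of the $2^{O(n^2)}$ sets $Z$.

(d) There are polynomially many positions, each duel graph has polynomially many vertices, and a block is a root with $O(n)$ leaves. Each duel of a positional winning strategy can be shortened using only labelled edges that it already traverses. A finite duel becomes a simple path. An infinite duel becomes a simple path followed by a repeated closed walk of polynomial length: the walk stays among the vertices visited infinitely often and passes through a vertex of largest priority for each thread. No new coloured exits arise, so the strategy still wins.

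Guess $Z$, a set $U$ of positions containing $(f,g,+)$ for all $(f,g)\in Z$, and such a short duel for each member of $U$. Guess also blocks for the types of these duels and for a type containing $\phi_0$. Verify the blocks and the duels, that all exits lie in $U$, and that the graph of coloured exits on $U$ has no cycle whose largest colour is odd. This takes polynomial time, and some guess succeeds iff some $Z$ is open.
\end{proof}

\subsection{Lower bounds}

In the next two lemmas there is one agent, whose index we omit, and all priorities are $1$. Thus no infinite execution is accepted.

\begin{lemma}\label{one}
Satisfiability for $\ELKh[1]$ with one agent is PSPACE-hard.
\end{lemma}
\begin{proof}
A bounded one-counter automaton has finitely many locations, a bound $N$, and transitions $\tau=(l,w,l')$ with $|w|\le N$, all in binary. A transition adds $w$ to a counter that must stay in $[0,N]$. It is PSPACE-hard to decide whether a location $l_f$ is reachable from $(l_0,0)$ \cite{FJ}. (The interval tests and the target value used there can be simulated by subtracting and adding constants.)

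Take letters $p$ and $p_\tau$, and let $\chi=\Kh^1p$. The automaton $\A$ has capacity $2N$. Its states are the locations and a new initial state $q_0$, and only $l_f$ is final. Its rules are
\[
(q_0,\ [\chi]\wedge\neg[p],\ -2N,\ l_0)\qquad\text{and}\qquad(l,\ [\chi]\wedge\neg[p]\wedge[p_\tau],\ w,\ l')\ \text{ for }\tau=(l,w,l').
\]
The automaton $\A'$ is obtained by adding a state $q_f$, which becomes the only final state, and a rule $(l,[p],-(N+1),q_f)$ for every location $l$. Let $\kappa$ and $\kappa'$ be the corresponding $\Kh$-formulas. We claim that $\kappa\wedge\neg\kappa'$ is satisfiable iff $l_f$ is reachable.

Given a run $\tau_1\cdots\tau_h$ to $l_f$, take states $s_0,\dots,s_h,z$ and let $\sim$ be the identity. No letter holds at $s_0$, only $p_{\tau_j}$ holds at $s_j$ for $j\ge1$, and only $p$ holds at $z$. One action leads from each $s_{j-1}$ to $s_j$, and another from each $s_j$ to $z$. Then $\chi$ holds at every $s_j$, and following the run witnesses $\kappa$ at $s_0$. The level never exceeds $N$, so moving to $z$ kills $\A'$. Hence $\kappa'$ is false at $s_0$.

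Conversely, let $\kappa\wedge\neg\kappa'$ hold on a class $C_1$. Iterating Lemma~\ref{next} gives classes $C_1,\dots,C_h$ along which the thread of $\kappa$ is winning and ends final, while the thread of $\kappa'$ is losing. The first thread never dies. So each $C_j$ satisfies $K\chi\wedge\neg Kp$, and both automata apply the same rules and have the same levels. If the level after $C_j$ exceeded $N$, the action provided by $\chi$ would win for $\kappa'$. So all these levels lie in $[0,N]$, and the capacity never truncates them. The rules applied after the first therefore form a run to $l_f$.
\end{proof}

\begin{lemma}\label{two}
Satisfiability for $\ELKh[2]$ with one agent is EXPTIME-hard.
\end{lemma}
\begin{proof}
A countdown game has a finite set $S$ and transitions $(s,e,s')$ with positive integers $e$ in binary. At $(s,r)$, Player 1 wins if $r=0$. Otherwise she must choose some $e\le r$ that occurs on a transition from $s$, and loses if there is none. Player 2 then chooses a transition $(s,e,s')$, and the game moves to $(s',r-e)$. Deciding whether Player 1 wins from $(s_0,N)$, with $N$ in binary, is EXPTIME-hard \cite{JLS}.

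Let $D$ consist of $0$ and the numbers on the transitions. Take letters $p_s$ for $s\in S$ and $o_e$ for $e\in D$, and put
\[
\pi_s=p_s\wedge\bigwedge_{t\ne s}\neg p_t,\qquad\chi=\bigwedge_{s\in S}\neg\Kh^1\neg K\pi_s.
\]
The formula $\chi$ says that every executable action has, for every $s$, an outcome where $\pi_s$ is known. The automaton has capacity $(N,N)$. Its states are $q_0$, the only final state $q_f$, the members of $S$, and the pairs $(s,e)$ such that $e$ occurs on a transition from $s$. Its rules are the following, with $[\chi]$ conjoined to every guard:
\[
\begin{array}{llll}
\text{from}&\text{guard}&\text{weight}&\text{to}\\ \hline
q_0&\top&(0,-N)&s_0\\
s&[o_e]&(-e,e)&(s,e)\\
s&[o_0]&(0,-N)&q_f\\
(s,e)&[\pi_t]&(0,0)&t\text{ if $(s,e,t)$ is a transition, and $q_f$ otherwise.}
\end{array}
\]
Let $\kappa$ be the corresponding $\Kh$-formula. Outside $q_0$ and $q_f$, the levels have the form $(r,N-r)$. The second rule therefore survives iff $e\le r$, and the third iff $r=0$.

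Suppose that Player 1 wins. Take the states $S\times D$, let $\sim$ be the identity, and let exactly $p_t$ and $o_e$ hold at $(t,e)$. For $e\in D$, an action $a_e$ leads from every state to all of $S\times\{e\}$. Then $\chi$ holds everywhere. In automaton state $s$ the agent plays $a_0$ if $r=0$, and otherwise plays $a_e$ for a winning choice $e$. In state $(s,e)$ she plays any action, and in $q_f$ she stops. This witnesses $\kappa$.

Suppose that Player 2 wins, and take any model. As long as the thread is not dead, the environment maintains the following invariant: either the state is $s$ and Player 2 wins from $(s,r)$, or the state is $(s,e)$ and Player 2 wins from $(t,r)$ for some transition $(s,e,t)$. In the first case $r>0$, and every step either kills the thread or leads to the second case. In the second case $\chi$ holds on the current class, so the environment can answer any action by a class where $\pi_t$ is known. This kills the thread or restores the first case. Thus $q_f$ is never reached, and $\kappa$ is false.
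\end{proof}

The last reduction shows that the quadratic space bound cannot be lowered without improving the inclusion $\mathrm{NSPACE}(n)\subseteq\mathrm{DSPACE}(n^2)$. It expresses the recursion of \cite{Savitch} by a short epistemic formula.

\begin{lemma}\label{sav}
Let $1\le\lambda<\lambda'$. If satisfiability of $\Kh$-free formulas with two agents is in $\mathrm{DSPACE}(n^\lambda)$, then $\mathrm{NSPACE}(n)\subseteq\mathrm{DSPACE}(n^{\lambda'})$.
\end{lemma}
\begin{proof}
Fix a nondeterministic one-tape linear-space machine with a unique accepting configuration for each input length. Its configurations on a given input are coded by $L$ bits, where $L$ is linear in the input length. There is a Boolean formula $\mathit{step}(u,v)$ with $O(L)$ symbols which, when $u$ codes a configuration, says that $v$ equals $u$ or codes a successor. It is a disjunction, over the instructions, of cell-by-cell conditions. For $h\le L$, call $(u,v,h)$ \emph{good} if there is a $\mathit{step}$-path of length $2^h$ from $u$ to $v$. The input is accepted iff $(u_{\rm init},u_{\rm acc},L)$ is good.

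Use tuples of letters $\bar x=(u,v,h)$ and $\bar y$ for two triples, with the third components in binary, and a tuple $w$ for a midpoint. Let $\Theta$ be the conjunction of
\begin{itemize}
\item $K_1z\vee K_1\neg z$ for each letter $z$ of $\bar x$ and $w$, and $K_2z\vee K_2\neg z$ for each letter $z$ of $\bar y$;
\item $h=0\to\mathit{step}(u,v)$;
\item $h>0\to\hat K_1(\bar y=(u,w,h-1))\wedge\hat K_1(\bar y=(w,v,h-1))$;
\item $\hat K_2(\bar x=\bar y)$.
\end{itemize}
Let $\Phi$ be $\bar x=(u_{\rm init},u_{\rm acc},L)\wedge(K_1K_2)^L\Theta$. It has $O(L\log L)$ bits and can be written down in that much space.

Suppose that $\bar x$ has the value $(u,v,h)$ at a state satisfying $(K_1K_2)^h\Theta$. We show by induction on $h$ that this triple is good. For $h=0$ this is the second conjunct. For $h>0$, a $\sim_1$-step puts either of the two half-triples into $\bar y$. The formula $\Theta$ holds at the new state, so a $\sim_2$-step copies that triple into $\bar x$. The state reached satisfies $(K_1K_2)^{h-1}\Theta$, so both halves are good.

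Conversely, take as states all pairs $(\bar x,\bar y)$ of good triples. Let agent 1 see $\bar x$, let agent 2 see $\bar y$, and let $w$ be a function of $\bar x$ that gives a midpoint when $h>0$. Then $\Theta$ holds everywhere. So $\Phi$ is satisfiable iff the input is accepted, and the assumption decides this in space $O((L\log L)^\lambda)$.
\end{proof}

Propositional satisfiability is NP-hard, and satisfiability in epistemic logic with two agents is PSPACE-hard \cite{HM}. These facts and Lemmas~\ref{upper}--\ref{sav} prove the main theorem.

\begin{theorem}
\begin{enumerate}
\item Satisfiability for $\ELKh[1]$ is PSPACE-complete, for one agent or more.
\item For $m\ge2$, satisfiability for $\ELKh[m]$ is EXPTIME-complete, for one agent or more.
\item Satisfiability for $\ELKh[0]$ is NP-complete for one agent and PSPACE-complete for two or more.
\item If the automata come from a fixed finite set, as in $\ELKh$, satisfiability is in $\mathrm{DSPACE}(n^2)$. For two or more agents, any exponent below $2$ would give $\mathrm{NSPACE}(n)\subseteq\mathrm{DSPACE}(n^{2-\delta})$ for some $\delta>0$.
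\end{enumerate}
\end{theorem}

\section{Conclusion}

The PSPACE bound of \cite{Li23} does not depend on goals being properties of end states. It holds for all goals given by deterministic parity automata with nested tests and one binary resource of finite capacity, while a second resource makes the problem EXPTIME-complete. The upper bound rests on the fact that two threads which both have a past run together along a single path, so that only one resource level has to be stored where the model branches.

The proof uses the finite capacity to bound the thresholds. We leave open the complexity for one rechargeable resource of unbounded capacity, and for several resources that can only be consumed.

\begin{thebibliography}{99}

\bibitem{Areces} C.~Areces, P.~Barcel\'o, V.~Cassano, P.~F.~Castro, S.~Demri and R.~Fervari. Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819, 2026.

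\bibitem{BFLMS} P.~Bouyer, U.~Fahrenberg, K.~G.~Larsen, N.~Markey and J.~Srba. Infinite runs in weighted timed automata with energy constraints. In \emph{FORMATS}, 2008.

\bibitem{CD} K.~Chatterjee and L.~Doyen. Energy parity games. \emph{Theoretical Computer Science} 458, 2012.

\bibitem{DF} S.~Demri and R.~Fervari. Model-checking for ability-based logics with constrained plans. In \emph{AAAI}, 2023.

\bibitem{EJ} E.~A.~Emerson and C.~S.~Jutla. Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.

\bibitem{FJ} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed automata is PSPACE-complete. \emph{Information and Computation} 243, 2015.

\bibitem{FHLW} R.~Fervari, A.~Herzig, Y.~Li and Y.~Wang. Strategically knowing how. In \emph{IJCAI}, pp.~1031--1038, 2017.

\bibitem{HM} J.~Y.~Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence} 54, 1992.

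\bibitem{HS} D.~Hausmann and L.~Schr\"oder. NP reasoning in the monotone $\mu$-calculus. In \emph{IJCAR}, 2020.

\bibitem{Hintikka} J.~Hintikka. \emph{Knowledge and Belief}. Cornell University Press, 1962.

\bibitem{JLS} M.~Jurdzi\'nski, F.~Laroussinie and J.~Sproston. Model checking probabilistic timed automata with one or two clocks. \emph{Logical Methods in Computer Science} 4(3), 2008.

\bibitem{Li21} Y.~Li. Tableau-based decision procedure for logic of knowing-how via simple plans. In \emph{CLAR}, 2021.

\bibitem{Li23} Y.~Li. Tableaux for the logic of strategically knowing how. In \emph{TARK}, 2023. arXiv:2307.05066.

\bibitem{LW17} Y.~Li and Y.~Wang. Achieving while maintaining: a logic of knowing how with intermediate constraints. In \emph{ICLA}, 2017.

\bibitem{LW21} Y.~Li and Y.~Wang. Planning-based knowing how: a unified approach. \emph{Artificial Intelligence} 296, 2021.

\bibitem{LiuWang} B.~Liu and Y.~Wang. Distributed knowing how. In \emph{TARK}, EPTCS 437, pp.~80--97, 2025.

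\bibitem{NT} P.~Naumov and J.~Tao. Together we know how to achieve: an epistemic logic of know-how. \emph{Artificial Intelligence} 262, 2018.

\bibitem{Savitch} W.~J.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4, 1970.

\bibitem{Vardi} M.~Y.~Vardi. On the complexity of epistemic reasoning. In \emph{LICS}, 1989.

\bibitem{WLWW} D.~Walther, C.~Lutz, F.~Wolter and M.~Wooldridge. ATL satisfiability is indeed EXPTIME-complete. \emph{Journal of Logic and Computation} 16, 2006.

\bibitem{Walukiewicz} I.~Walukiewicz. Monadic second-order logic on tree-like structures. \emph{Theoretical Computer Science} 275, 2002.

\bibitem{Wang} Y.~Wang. A logic of goal-directed knowing how. \emph{Synthese} 195, pp.~4419--4439, 2018.

\bibitem{WdH} Z.~Wang and R.~de Haan. The model checking problem for distributed knowing how is $\Delta^p_2$-complete. arXiv:2606.26709, 2026.

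\bibitem{Wolper} P.~Wolper. Temporal logic can be more expressive. \emph{Information and Control} 56, 1983.

\end{thebibliography}
\end{document}
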